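# Functional Neural Networks Are Determined by Their Outputs and Have No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the functional neural networks of (Guss, 2015). Each layer is a continuum of tanh neurons, and each weight matrix is replaced by a polynomial surface. We also allow spline surfaces and several channels. Guss asked what can be said about the weights of such a network, and whether its integrals can be evaluated in closed form. We answer both questions at every depth, under explicit conditions that hold for almost all weight surfaces of degree at least two.

First, the output satisfies no algebraic differential equation, even if the outputs of all shallower networks are allowed as coefficients. A polynomial architecture is integrable in closed form exactly when its hidden weight surfaces have degree at most one in the receiving neuron. Second, the input-output map determines the depth and every coefficient of every weight surface, up to finitely many signs, reflections and permutations. This is a continuum counterpart of Fefferman's theorem for finite networks. It fails without a curvature condition that has no finite analogue.

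Finally, a generic network with $K$ coefficients is determined by $2K+1$ generic examples, and gradient descent recovers it locally at a linear rate. The proofs study how the layer integrals change under analytic continuation.

## 1 Introduction

A neural network is trained and tested through the map that it computes. Its weights can be interpreted only to the extent that this map determines them. We begin with what is known for finitely many neurons and then turn to continuous layers.

### 1.1 Discrete Networks

Sussmann [18] showed that an irreducible tanh network with one hidden layer is determined by its output, up to permutations and sign changes. Fefferman [3] proved this for generic deep networks by locating the complex singularities of the output. Vlačić and Bölcskei [19] replaced genericity by minimal hypotheses. Grohs and Trödler [6] recently added full rank of the parametrization and stable recovery from samples. For ReLU networks see [5]. All of these results concern finitely many neurons.

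### 1.2 Continuous Layers

Building on Le Roux and Bengio [10], Guss [7] replaced the sum in every layer by an integral against a polynomial weight surface. The same layers, with spline surfaces and several channels, are used in functional regression [13]. They are closely related to integral neural networks [15] and to the nonlocal part of a neural operator [9].

The finite theory does not carry over to this setting. For unrestricted weight distributions, even one hidden layer has an infinite-dimensional null space [16]. The finite proofs also rely on the poles of individual neurons, and integration smears these poles out. In Section 2.3 we give polynomial networks of different depths that compute the same map, although their discretizations do not.

### 1.3 The Research Question

Guss [7, §1.5] asks what can be said about the weights that realize a given map. He ends with the problem of proving or disproving that functional networks are integrable in closed form [7, §4.1]. We take up both problems: **does the output of a deep network with continuous layers determine its weight surfaces, and can that output be written as a formula?**

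Under conditions that hold generically, the weights are determined (Theorem 5.2.1) and no formula exists (Theorem 4.1.2). To our knowledge these are the first results of either kind for deep networks with continuous layers.

Reading a network from its complex singularities is Fefferman's idea. Using monodromy to rule out a closed form goes back to Newton; see [2, 8]. The logarithmic singularities that the endpoints of a path produce in Cauchy-type integrals are studied in [12]. The main new step is Lemma 3.2.2. It uses the branches of one layer to isolate a neuron of the next, which lets the argument continue to any depth.

## 2 Regular Functional Neural Networks

### 2.1 The Core Idea

A *piece* is a copy of $[0,1]$, and its points $0$ and $1$ are its *ends*. An *index set* is a finite disjoint union of pieces. A function on an index set, or on a product of two, is *piecewise polynomial* if it is a polynomial on each piece or pair of pieces.

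**Definition 2.1.1.** *A functional neural network $\mathcal F$ of depth $L$ consists of index sets $I_0,\dots,I_L$ and real piecewise polynomials $w^{(l)}$ on $I_{l-1}\times I_l$ and $\beta^{(l)}$ on $I_l$. For an input $\sigma^{(0)}=\xi\in L^2(I_0)$ we set*

$$z^{(l)}(t)=\int_{I_{l-1}}\sigma^{(l-1)}(s)\,w^{(l)}(s,t)\,ds+\beta^{(l)}(t),\qquad \sigma^{(l)}=\tanh z^{(l)},\tag{2.1.1}$$

*and $\mathcal F[\xi]=z^{(L)}$. The layers $1,\dots,L-1$ are called hidden.*

One piece per layer, with constant biases, gives the model of [7]. A final tanh would change nothing below. Several pieces can represent channels. They can also represent the knot intervals of a spline, once the interval lengths are absorbed into the outgoing weights.

We regard a hidden layer as a curve of neurons,

$$\nu(t)=\big(w^{(l)}(\cdot,t),\ \beta^{(l)}(t)\big).$$

On each piece $j$ this is a polynomial curve $\nu_j$ in a finite-dimensional space, so it is also defined for complex $t$.

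**Definition 2.1.2.** *Two networks are equivalent if one is obtained from the other by the following operations on hidden layers: permuting pieces, reflecting a piece by $t\mapsto1-t$, and negating the incoming weights, bias and outgoing weights of a piece.*

Equivalent networks compute the same map.

### 2.2 Regularity

**Definition 2.2.1.** *A network is admissible if each hidden layer $l$ satisfies the following.*

- **(A1)** *No curve $\nu_j$ is contained in a straight line.*
- **(A2)** *At every end $e$ we have $w^{(l)}(\cdot,e)\ne0$ and $\nu'(e)\neq0$.*
- **(A3)** *Every nonempty set of pieces has an end $e$ such that $\nu(e)$ is not proportional to $\nu(e')$ for any other end $e'$ of those pieces.*

*It is regular if each hidden layer also satisfies the following.*

- **(A4)** *The curves $\pm\nu_j(\mathbb C)$, over all pieces and both signs, are distinct. For each end $e$ of a piece $j$, the only complex solution of $\nu_j(t)=\nu_j(e)$ is $t=e$.*
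- **(A5)** *On no piece do the outgoing weights $w^{(l+1)}$ vanish identically.*

Each condition involves the weights of a single layer. Condition (A3) allows consecutive pieces to share an end value, as they do in a spline.

**Lemma 2.2.2.** *Let $\nu,\tilde\nu:\mathbb C\to\mathbb C^n$ be polynomial curves with the same image. Suppose that each has a parameter value at which its derivative is nonzero and whose image has no other preimage. Then $\nu=\tilde\nu\circ\phi$ for an affine bijection $\phi$ of $\mathbb C$.*

*Proof.* Each map is proper, and is injective near the given parameter value. Nearby points of the image therefore have one preimage, and the map has degree one onto its image. Thus both maps are normalizations of the same algebraic curve, and they differ by an automorphism of $\mathbb C$. □

An *architecture* fixes the index sets and nonzero finite-dimensional spaces of piecewise polynomials, $U_l$ on $I_{l-1}$ and $S_l$ on $I_l$. Its networks have $w^{(l)}\in U_l\otimes S_l$, with $\beta^{(l)}$ in a fixed subspace of $S_l$.

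We call $S_l$ a *spline space of degree $q$* if the pieces are arranged in chains, and $S_l$ consists of all functions of degree at most $q$ whose derivatives match at the joints up to a prescribed order less than $q$. A chain may be a single piece.

**Proposition 2.2.3.** *Suppose that for every hidden $l$ we have $\dim U_l\ge2$ and $S_l$ is a spline space of degree $q_l\geq2$. Then the networks that are not regular lie in a proper algebraic subset of the architecture.*

*Proof.* Condition (A5) is clearly generic. Let $\mu(t)\in\mathbb R^2$ consist of two coordinates of $w^{(l)}(\cdot,t)$ in a basis of $U_l$. It suffices to check (A1)–(A4) for $\mu$.

On each piece, $\mu$ is a generic pair of polynomials of degree $q_l$. Hence it does not lie in a line, and neither $\mu(t)$ nor $(\mu(t)-\mu(e))/(t-e)$ has a complex zero. This gives (A1), (A2) and the second part of (A4).

The values of $\mu$ at two ends that are not joined are generically not parallel. The first end of the given pieces along a chain therefore satisfies (A3).

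The coefficients of $t^{q_l}$ on different pieces can be chosen independently. So the curves of different pieces generically have different points at infinity. Finally, if $-\mu_j(\mathbb C)=\mu_j(\mathbb C)$, then $\mu_j\circ\phi=-\mu_j$ by Lemma 2.2.2. The leading terms show that $\phi$ is not a translation. Then $\mu_j$ vanishes at the fixed point of $\phi$, which was excluded. □

### 2.3 Straight Layers

Both main theorems fail without (A1). Put $g_k(y)=y^k/k!+2(-2)^{-k}\operatorname{Li}_k(-e^{-2y})$, where $\operatorname{Li}_k$ is the polylogarithm. Then $g_0=\tanh$ and $g_{k+1}'=g_k$ (compare [11]). For a polynomial $c$ and $u\neq0$, integration by parts gives the finite sum

$$\int_0^1c(s)\tanh(f+us)\,ds=\sum_{k\ge0}\frac{(-1)^k}{u^{k+1}}\Big[c^{(k)}(s)\,g_{k+1}(f+us)\Big]_{s=0}^{s=1}.\tag{2.3.1}$$

So layers of degree one have a closed form.

They can also hide their depth. For $a>0$ let

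$$\Theta_a(y)=\int_0^1a\tanh\big(y+a(2s-1)\big)\,ds=\frac12\log\frac{\cosh(y+a)}{\cosh(y-a)}.$$

Then $\tanh\Theta_a(y)=\tanh a\,\tanh y$, the rule familiar from Gallager's decoder [4]. Hence $\Theta_a\circ\Theta_b=\Theta_c$, where $\tanh c=\tanh a\tanh b$.

The map $\xi\mapsto\Theta_c(\int\xi)$ is therefore computed by networks with any positive number of hidden layers, all satisfying (A2)–(A5). By [19], their midpoint discretizations at different depths compute different maps. Identifiability can thus be lost in the passage to the continuum.

## 3 The Periods of a Layer

In this section the input depends on one variable $\tau$, which we make complex. The poles of tanh form the set

$$\Lambda=\pi i\big(\mathbb Z+\tfrac12\big),$$

and each has residue $1$. We write $z'$ for $\partial z/\partial s$.

### 3.1 Analytic Continuation

A *surface* is a connected Riemann surface $R$ with a local biholomorphism $\tau:R\to\mathbb C$ and a *base arc*, which $\tau$ maps bijectively onto a real interval. We write $\mathcal O(R)$ for its holomorphic functions, and call a function *real* if it is real on the base arc.

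A *layer over $R$* is an index set $I$ with a polynomial $z(s)\in\mathcal O(R)[s]$ on each piece, all of whose coefficients are real functions. For a complex piecewise polynomial $c$ on $I$, define on the base arc

$$Tc=\int_Ic(s)\tanh z(s)\,ds.$$

Let $R^\circ$ be the complement of the zeros of the leading coefficients of the nonzero $z$. Let $\Sigma\subset R^\circ$ be the set where, for some piece and some $\lambda\in\Lambda$, the polynomial $z-\lambda$ vanishes at an end or has fewer distinct roots than it has generically.

On a compact subset of $R^\circ$, the values of $z$ at its ends and critical points are bounded. So only finitely many $\lambda$ contribute there, and each contributes finitely many points. Thus $\Sigma$ is closed and discrete in $R^\circ$.

Let $\widehat R$ be the universal cover of $R^\circ\setminus\Sigma$, with a shortened and lifted base arc. The roots of all the polynomials $z-\lambda$ are holomorphic functions on $\widehat R$ of constant multiplicity. Let $\Gamma$ be the group of deck transformations that fix every root. We identify its elements with loops. If all the $z$ have degree at most $n$ and $N=n!$, then the $N$th power of any loop lies in $\Gamma$.

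**Lemma 3.1.1.** *The function $Tc$ extends holomorphically to $\widehat R$. For $\gamma\in\Gamma$ we have $Tc\circ\gamma=Tc+h_\gamma(c)$, where*

$$h_\gamma(c)=2\pi i\sum_{\lambda\in\Lambda}\ \sum_{z(r)=\lambda}n_\gamma(r)\operatorname*{Res}_{s=r}\frac{c(s)}{z(s)-\lambda}.\tag{3.1.1}$$

*The inner sum runs over all pieces, and $n_\gamma(r)$ is the winding number of $(r-1)/r$ about zero along $\gamma$. Only finitely many terms are nonzero. The function $h_\gamma(c)$ is $\Gamma$-invariant and is additive in $\gamma$.*

*Proof.* Fix a piece and a path in $R^\circ\setminus\Sigma$ starting on the base arc. Choose $B$ so that $|z(s)|<B$ for $s\in[0,1]$ on a neighborhood of the path. The function $\tanh y-\sum_{|\lambda|\le B}(y-\lambda)^{-1}$ is holomorphic for $|y|<B$. Its contribution to $Tc$ is therefore single-valued and holomorphic on that neighborhood.

For each of the remaining terms, write $c/(z-\lambda)$ as $\sum_r\operatorname{Res}_r/(s-r)$ plus a rational function of $s$ without residues. The latter has a rational primitive, so its contribution is also single-valued. Finally,

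$$\int_0^1\frac{ds}{s-r}=\log\frac{r-1}{r},$$

and this continues along the path because $r\ne0,1$.

This proves the extension and (3.1.1). Roots with $|\lambda|>B$ never meet $[0,1]$, so their winding numbers are zero. The residues are fixed by $\Gamma$, which gives the last assertion. □

We call the functions $h_\gamma(c)$ the *periods* of $Tc$. They form an additive group.

**Lemma 3.1.2.**

*(a) Let $M=(Tc_1,\dots,Tc_k)$ have period vectors $H_\gamma$, and let $Q\in\widehat R$. Every polynomial that vanishes on $M(\widehat R)$ vanishes on the affine space $M(Q)+\operatorname{span}_{\mathbb C}\{H_\gamma(Q):\gamma\in\Gamma\}$.*

*(b) If the periods of $Tc$ span an infinite-dimensional space, then $Tc$ satisfies no nontrivial algebraic differential equation in $\tau$ with coefficients in $\mathcal O(R)$.*

*Proof.* An additive subgroup of $\mathbb C^k$ is Zariski dense in its complex span. Since $M(\gamma Q)=M(Q)+H_\gamma(Q)$, this gives (a).

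For (b), suppose $Tc$ satisfies an equation of order $k$. Composing with $\gamma$ shows that every $Tc+h_\gamma(c)$ satisfies it too. Choose $k+1$ linearly independent periods. Choose a point where their Wronskian and some coefficient of the equation are nonzero. At this point the $k$-jets of the periods form a subgroup spanning $\mathbb C^{k+1}$. A nonzero polynomial vanishes on a translate of this subgroup, which is impossible. □

### 3.2 Isolating a Neuron

To compute periods in a deep layer, we need points where a chosen neuron reaches a pole of tanh and unrelated neurons do not.

**Definition 3.2.1.** *Let $W$ be a real vector space of real holomorphic functions on a surface. A nonconstant $f\in W$ is isolable in $W$ if the following holds for every finite $G\subset W\setminus\mathbb Rf$. For all but finitely many $\lambda\in\Lambda$ there is a point $P$ with*

$$f(P)=\lambda,\qquad g(P)\notin\tfrac{\pi i}{2}\mathbb Z\quad\text{for all }g\in G.$$

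If $g\in G$ has the form $\theta f+\kappa$ with constants $\theta,\kappa$, then both constants are real and $\kappa\neq0$. The condition on $g$ then holds automatically. In particular, every nonconstant element of $\mathbb R\tau+\mathbb R$ is isolable on the surface $\mathbb C$.

For a layer over $R$, let $\widehat W$ be the space of all functions $Tc+\beta$ on $\widehat R$, with $c$ real and $\beta\in\mathbb R$.

**Lemma 3.2.2.** *If $f\in\widehat W$ has three linearly independent periods, then $f$ is isolable in $\widehat W$.*

*Proof.* At any given point, some nontrivial real combination of the three periods vanishes. By Hurwitz's theorem a nearby rational combination also has a zero. Clearing denominators, we obtain $\gamma\in\Gamma$ such that $h=f\circ\gamma-f$ is not identically zero and vanishes at a point $Q$.

We may assume that no $g\in G$ has the form $\theta f+\kappa$. Put $h_g=g\circ\gamma-g$ and $\alpha_g=h_g(Q)$. Suppose that $\lambda\ne f(Q)$ is a value for which no suitable $P$ exists.

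The function $(\lambda-f)/h$ has a pole at $Q$, so it equals $\zeta^{-m}$ in a suitable local coordinate $\zeta$. For large real $n$, let $Q_n$ be the point $\zeta=n^{-1/m}$. For integer $n$, the point $P_n=\gamma^nQ_n$ satisfies

$$f(P_n)=f(Q_n)+nh(Q_n)=\lambda,\qquad g(P_n)=g(Q_n)+nh_g(Q_n)=:\psi_g(n).$$

So for every large integer $n$, some $\psi_g(n)$ lies in $\frac{\pi i}2\mathbb Z$. Among any $|G|+1$ consecutive integers, two share the same $g$. Hence there are $g$ and $d\geq1$ such that

$$\psi_g(n+d)-\psi_g(n)\in\tfrac{\pi i}2\mathbb Z\quad\text{for infinitely many }n.\tag{3.2.1}$$

Now $\psi_g(n)-\alpha_gn$ is a convergent series in powers $n^\rho$, with $\rho\in\frac1m\mathbb Z$ and $\rho<1$. Suppose it is not constant, and let $an^\rho$ be its leading nonconstant term. Then

$$\psi_g(n+d)-\psi_g(n)-\alpha_gd\ \sim\ a\rho d\,n^{\rho-1}.$$

This is eventually nonzero and tends to zero. That contradicts (3.2.1), since $\frac{\pi i}2\mathbb Z-\alpha_gd$ is closed and discrete. So the series is constant, and by the identity theorem

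$$g+(\lambda-f)\,\frac{h_g-\alpha_g}{h}\quad\text{is constant on }\widehat R.\tag{3.2.2}$$

Suppose (3.2.2) held for the same $g$ and two values of $\lambda$. Subtracting would show that $(h_g-\alpha_g)/h$ is a constant $\theta$. Then $g-\theta f$ would be constant, which was excluded. So at most $|G|+1$ values of $\lambda$ fail. □

### 3.3 Loops Around the Ends

A *signed end* $e$ is an end of a piece together with a sign $\varepsilon$. We put $z_e(s)=\varepsilon z(s)$ if the end is $0$, and $z_e(s)=\varepsilon z(1-s)$ if it is $1$. We define $c_e$ in the same way, and write $f_e=z_e(0)$.

In this subsection the coefficients of the layer lie in a space $W$ as in Definition 3.2.1. We fix $c$ and consider only the signed ends of pieces on which $c\neq0$. We assume that $z_e'(0)$ is not identically zero for these ends.

The equation $z_e(s)=f_e+y$ then has a unique power series solution $s_e(y)$ with $s_e(0)=0$. Its coefficients are polynomials in $1/z_e'(0)$ and the coefficients of $z_e$. For $f\in W$ define

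$$J_f(y)=\sum_{e:\ f_e=f}\frac{c_e(s_e(y))}{z_e'(s_e(y))}.\tag{3.3.1}$$

Near a point where no $z_e'(0)$ vanishes, this series converges for small $y$.

**Lemma 3.3.1.** *Suppose that $f$ is isolable in $W$ and that $J_{\theta f}=0$ for all real $\theta>1$. Then for infinitely many $\lambda\in\Lambda$ there is a point $P$, with $f(P)=\lambda$ and no $z_e'(0)$ vanishing at $P$, such that the following holds. Some period of $Tc$ is a nonzero constant multiple of an analytic continuation of the germ $J_f(\lambda-f)$ at $P$.*

*Proof.* List the leading coefficients of the layer, the functions $f_e$, and the functions $z_e'(0)$. Let $G$ consist of the members of this list that are not in $\mathbb Rf$. Take $\lambda=\pi ip/2$ with $p$ a large prime, and choose $P$ by Definition 3.2.1. No nonzero member of the list vanishes at $P$. In particular $P\in R^\circ$.

If $f_e(P)\in\Lambda$, then $f_e=\theta f$ and $\theta p$ is an odd integer. Only finitely many $\theta$ occur, so for large $p$ this forces $\theta$ to be an odd integer. For each such end we choose the sign that makes $\theta$ positive.

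Let $\gamma$ run from the base arc to a point near $P$, circle $P$ exactly $N$ times, and return. Then $\gamma\in\Gamma$. Every root has a finite limit at $P$, and its winding number is zero unless that limit is an end.

At an end with $f_e=\theta f$ as above, exactly one root has that limit. In the coordinate of $e$ it is $s_e(\theta(\lambda-f))$. It vanishes at $P$ to the same order $m$ as $\lambda-f$. Its term in (3.1.1) is $-2\pi iNm\,c_e(s_e)/z_e'(s_e)$. This holds at both ends of a piece, because reflection changes the signs of both the winding number and the residue. Thus $h_\gamma(c)$ is a continuation of

$$-2\pi iNm\sum_{\theta=1,3,5,\dots}J_{\theta f}\big(\theta(\lambda-f)\big)=-2\pi iNm\,J_f(\lambda-f).\qquad\square$$

**Corollary 3.3.2.** *If every $f_e$ is isolable in $W$ and all periods of $Tc$ vanish, then $J_f=0$ for every $f$.*

*Proof.* Only finitely many $J_f$ are nonzero. If there are any, choose $f$ with $J_f\ne0$ and $J_{\theta f}=0$ for all $\theta>1$. The series $J_f$ is algebraic, so it satisfies

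$$B_0(y)+B_1(y)J_f+\dots+B_k(y)J_f^k=0$$

with $B_i\in\mathcal O(R)[y]$ and $B_0\neq0$. By Lemma 3.3.1, for infinitely many $\lambda$ the germ $J_f(\lambda-f)$ at some point is zero. Then $B_0(\lambda-f)$ vanishes near that point, and hence on $R$. So $B_0$ has infinitely many roots in the integral domain $\mathcal O(R)$, a contradiction. □

The next lemma shows that a moving critical value makes the periods independent.

**Lemma 3.3.3.** *Let $z(s)$ be a polynomial of positive degree whose coefficients are holomorphic on a disc, and let $c\in\mathbb C[s]$. Suppose $z'$ has a holomorphic root $s^*$ such that $c(s^*)\not\equiv0$ and $z(s^*)$ is nonconstant. Let $r_\lambda$ be a simple holomorphic root of $z-\lambda$ for infinitely many $\lambda$. Then the functions $c(r_\lambda)/z'(r_\lambda)$ span an infinite-dimensional space.*

*Proof.* Let $\mathcal M$ be the field of meromorphic functions on the disc. On $\mathcal M(s)$ consider the derivation

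$$D=\partial_\tau-\frac{\partial_\tau z}{z'}\,\partial_s,$$

and put $\psi=c/z'$. The $k$th derivative of $\psi(r_\lambda)$ in $\tau$ is $(D^k\psi)(r_\lambda)$.

If the span were finite-dimensional, its elements would satisfy a common monic linear differential equation over $\mathcal M$. A nontrivial combination $\sum_k a_kD^k\psi$ would then vanish at all the distinct elements $r_\lambda\in\mathcal M$, and so would be zero.

However, $\psi$ has a pole at $s^*$. So does $\partial_\tau z/z'$, because $(\partial_\tau z)(s^*)=\frac{d}{d\tau}z(s^*)\neq0$. The first term of $D$ raises the order of a pole at $s^*$ by at most one, and the second raises it by at least two. The functions $D^k\psi$ therefore have poles of strictly increasing order at $s^*$. They are linearly independent over $\mathcal M$, a contradiction. □

### 3.4 Deep Networks

A *scalar network* has a real input $\tau$ and first layer $z^{(1)}(t)=v(t)\tau+p(t)$, with neuron curve $\nu=(v,p)$. Its later layers follow (2.1.1).

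Given finitely many scalar networks, we build one tower of surfaces for all of them. Start with $R_1=\mathbb C$ and $W_1=\mathbb R\tau+\mathbb R$. Suppose the coefficients of every $z^{(l)}$ lie in $W_l$. The disjoint union of the $l$th hidden layers is then a layer over $R_l$, and we let $R_{l+1}$ and $W_{l+1}$ be its $\widehat R$ and $\widehat W$. Since

$$z^{(l+1)}(t)=T\big(w^{(l+1)}(\cdot,t)\big)+\beta^{(l+1)}(t),$$

the coefficients of every $z^{(l+1)}$ lie in $W_{l+1}$. Here a function on a layer of one network is extended by zero to the others.

**Theorem 3.4.1.** *Let $I_l$ be a hidden layer of an admissible network in the tower, and let $c\ne0$ be a complex piecewise polynomial on $I_l$.*

1. *At every point of $R_{l+1}$, some period of $Tc$ is nonzero.*
2. *The periods of $Tc$ span an infinite-dimensional space.*
3. *If $c_1,\dots,c_k$ are linearly independent on $I_l$, the period vectors of $(Tc_1,\dots,Tc_k)$ span $\mathbb C^k$ at every point. The $Tc_i$ are algebraically independent over $\mathbb C$.*
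4. *If $c$ and $\beta$ are real, then $Tc+\beta$ is isolable in $W_{l+1}$.*

*Proof.* Statement 3 follows from statement 1, applied to all nontrivial combinations of the $c_i$, and Lemma 3.1.2(a). Statement 4 follows from statement 2 and Lemma 3.2.2. We prove statements 1 and 2 by induction on $l$.

Write

$$z^{(l)}(s)=\langle a(s),M\rangle+b(s),\qquad \nu=(a,b).\tag{3.4.1}$$

For $l=1$ we take $M=\tau$. For $l>1$, the entries of $M$ are the images under $T$ of a basis of the span of the functions $w^{(l)}(\cdot,t)$. In both cases the entries of $M$ are algebraically independent, and by (A2) every $f_e$ is isolable. For $l>1$ these are statements 3 and 4 for the previous layer. In particular the linear map $\nu(s)\mapsto z^{(l)}(s)$ is injective, so $z_e'(0)\not\equiv0$ at every end.

Apply (A3) to the pieces on which $c\neq0$. Let $e$ be the resulting end, and put $f=f_e$. Then $J_{\theta f}=0$ for $\theta>1$, and $J_f$ has a single term. By Lemma 3.3.1, the periods of $Tc$ include nonzero multiples of

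$$c_e(r_\lambda)/z_e'(r_\lambda)\tag{3.4.2}$$

for infinitely many $\lambda$, where $r_\lambda$ is a simple root of $z_e-\lambda$ on $R_{l+1}$. At any point the values of the $r_\lambda$ are distinct, so $c_e$ cannot vanish at all of them. This proves statement 1.

For statement 2 we check the hypothesis of Lemma 3.3.3. Use the coordinate of $e$, and write $z_e=\langle a,M\rangle+b$. Let $d(s)$ be the greatest common divisor of the entries of $(a',b')$. With indeterminates $x$, set

$$q(s,x)=\big(\langle a'(s),x\rangle+b'(s)\big)/d(s).$$

By (A1), $q$ has positive degree in $s$, and $a'\neq0$. Thus $q$ has degree one in $x$ and its coefficients in $\mathbb C[s]$ are coprime. Hence $q$ is irreducible.

Let $s^*$ be a root of $q(s,M)$, holomorphic on a small disc. Since the entries of $M$ are algebraically independent, Gauss's lemma shows that $q$ divides every polynomial vanishing at $(s^*,M)$. It does not divide $c_e(s)$, so $c_e(s^*)\not\equiv0$.

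Suppose $z_e(s^*)$ were a constant $\kappa$. Then $\langle a,x\rangle+b-\kappa=k(s)\,q(s,x)$ for some $k\in\mathbb C[s]$. The vector $(a,b-\kappa)$ would be parallel to its own derivative, so it would have constant direction. This contradicts (A1). Lemma 3.3.3 now applies to (3.4.2). □

## 4 Integration in Closed Form

### 4.1 Individual Networks

We use a generous notion of closed form, so that its failure rules out the narrower ones.

**Definition 4.1.1.** *An analytic function of $\tau$ is differentially algebraic if it satisfies a nontrivial polynomial equation in $\tau$, itself and finitely many of its derivatives. A network is integrable in closed form if $\tau\mapsto\mathcal F[\xi_0+\tau\xi_1](t)$ is differentially algebraic for all $\xi_0,\xi_1$ and $t$.*

This class contains the elementary functions, polylogarithms, the error function, and the Bessel, elliptic and hypergeometric functions. It is closed under arithmetic, composition, local inversion and indefinite integration; see [14].

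**Theorem 4.1.2.** *Let $\mathcal F$ be admissible of depth $L\ge2$, and let $t\in I_L$ satisfy $w^{(L)}(\cdot,t)\ne0$. For an open dense set of pairs $(\xi_0,\xi_1)$, the function*

$$F(\tau)=\mathcal F[\xi_0+\tau\xi_1](t)$$

*satisfies no nontrivial algebraic differential equation. This remains true if the coefficients may be polynomials in $\tau$, in output values along the same line of arbitrary networks of depth less than $L$, and in their derivatives.*

*Proof.* Restriction to the line gives a scalar network. We claim that it is admissible for an open dense set of pairs. Only the first layer changes.

Identify each vector $\nu(t)$ or $\nu'(t)$ of that layer with an affine functional of the input. Conditions (A1)–(A3) follow from finitely many statements that such a functional is nonzero, that it is nonconstant, or that two of them are linearly independent. Each statement survives restriction if a value, a difference of values, or a $2\times2$ determinant of values at $\xi_0$ and $\xi_0+\xi_1$ is nonzero. These quantities are nonzero polynomials in finitely many moments of $\xi_0$ and $\xi_1$. This proves the claim.

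A supposed equation involves finitely many shallower networks. Include them in the tower, so that its coefficients lie in $\mathcal O(R_{L-1})$. Now $F=Tc+\beta^{(L)}(t)$ with $c=w^{(L)}(\cdot,t)\neq0$. Theorem 3.4.1(2) and Lemma 3.1.2(b) show that the equation is trivial. □

In particular, no finite network with elementary activations computes $\mathcal F$. Adopting all shallower functional networks as new special functions does not produce a formula either.

### 4.2 Architectures

**Corollary 4.2.1.** *Fix the index sets, and consider all networks in which $w^{(l)}(s,t)$ has degree at most $p_l$ in $s$ and $q_l$ in $t$. Let the biases be constant, or of degree at most $q_l$. All of these networks are integrable in closed form if and only if $q_l\le1$ for every hidden layer $l$.*

*Proof.* If every hidden $q_l$ is at most one, apply (2.3.1) layer by layer. When $u$ vanishes identically, the integral is a constant multiple of $\tanh f$.

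For the converse, consider

$$H(\tau)=\int_0^1\tanh\big((1+s+s^2)\tau\big)\,ds.$$

Lemma 3.3.1 with $f=3\tau$ gives periods of the form (3.4.2). The critical value is $3\tau/4$, so Lemmas 3.3.3 and 3.1.2(b) show that $H$ is not differentially algebraic.

Suppose $q_l\ge2$ for a hidden $l$. Use one piece in each layer, zero biases, $w^{(l)}=1+t+t^2$, and weight $1$ in the other layers. On the constant input $\tau$, the output is $H$ composed on each side with an iterate of tanh. These iterates have elementary inverses, so the output is not differentially algebraic. □

This settles the problem posed in [7, §4.1].

## 5 Opening the Black Box

### 5.1 Separating Curves

If two networks have the same output, the terms of (3.3.1) must cancel. We first show that a curved piece can cancel only against a piece of the same algebraic curve.

**Lemma 5.1.1.** *Let $z_i(s,x)=\langle a_i(s),x\rangle+b_i(s)$, for $1\le i\le n$, be polynomial curves in the space of affine functions of $x\in\mathbb C^m$. Suppose they start at the same function $f$, and that each $z_i'(0,\cdot)$ is nonzero. Near a point $(x^0,f(x^0))$ where no $z_i'(0,x^0)$ vanishes, let $s_i(x,u)$ be the small solution of $z_i(s,x)=u$. Suppose that polynomials $c_i$ satisfy*

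$$\rho[c]:=\sum_i\frac{c_i(s_i)}{z_i'(s_i,x)}=0.$$

*If $c_1\ne0$ and $z_1$ is not contained in a line, then $z_1(\mathbb C)=z_i(\mathbb C)$ for some $i\neq1$.*

*Proof.* For any tuple $c$ with primitives $C_i$, we have $\rho[c]=\partial_u\sum_iC_i(s_i)$. Implicit differentiation gives $\partial_{x_k}s_i=-a_{ik}(s_i)\,\partial_us_i$. We obtain the usual identities for a Radon transform,

$$\partial_u\rho[(a_{ik}c_i)_i]=-\partial_{x_k}\rho[c],\qquad \rho[(b_ic_i)_i]=u\,\rho[c]-\sum_kx_k\,\rho[(a_{ik}c_i)_i].$$

Consider the tuples for which $\rho$ is annihilated by a power of $\partial_u$. By these identities, they are closed under $c_i\mapsto\Pi(a_i,b_i)\,c_i$ for every polynomial $\Pi$.

The sets $z_i(\mathbb C)$ are irreducible algebraic curves. If $z_1(\mathbb C)$ differs from all the others, choose $\Pi$ vanishing on the others but not on it. Then $\hat c=\Pi(a_1,b_1)\,c_1$ is nonzero, and $\hat c(s_1)/z_1'(s_1,x)$ is a polynomial in $u=z_1(s_1,x)$. Hence $z_1'(\cdot,x)$ divides $\hat c$ for every $x$ near $x^0$.

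The polynomial $\hat c$ has finitely many monic divisors $d$. For each one, the points $x$ with $z_1'(\cdot,x)\in\mathbb Cd$ form an affine subspace or the empty set. These sets cover an open set, so one of them is $\mathbb C^m$. Thus $z_1'(s,x)=d(s)\ell(x)$ for an affine function $\ell$. So $z_1$ lies in a line, a contradiction. □

### 5.2 The Output Determines the Weights

One explicit family of inputs is enough for all depths and degrees. Lay the pieces of $I_0$ end to end to form an interval $[0,n]$, and put

$$\xi_\tau(s)=\tanh\big((1+s)\tau+s^2\big).\tag{5.2.1}$$

**Theorem 5.2.1.** *Let $\mathcal F$ and $\widetilde{\mathcal F}$ be regular networks with the same input and output index sets. Their depths, hidden index sets and degrees may differ. If $\mathcal F[\xi_\tau]=\widetilde{\mathcal F}[\xi_\tau]$ for all $\tau$ in an infinite bounded subset of $\mathbb R$, then the networks are equivalent. In particular, regular networks that agree on a nonempty open set of inputs are equivalent.*

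*Proof.* Outputs are real analytic in the input. So the second statement follows from the first, and in the first we have agreement for all real $\tau$.

Regard (5.2.1) as an additional hidden layer, numbered $0$, with neuron curve $(1+s,s^2)$. It satisfies (A1) and (A2). It also satisfies (A3), because $s^2/(1+s)$ is strictly increasing. We obtain two admissible scalar networks. Build their common tower, now starting from $R_0=\mathbb C$.

*Step 1: the depths agree.* Suppose $L>\tilde L$. By (A5) and Theorem 3.4.1, some output value of $\mathcal F$ has a nonzero period on $R_L$. The outputs of $\widetilde{\mathcal F}$ are functions on $R_{L-1}$, so they have no such period. This is a contradiction, and by symmetry $L=\tilde L$.

We now descend through the layers. Let $1\le l<L$, and suppose that after the operations of Definition 2.1.2 we have $z^{(l+1)}=\tilde z^{(l+1)}$. This holds for $l=L-1$.

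*Step 2: the ends cancel.* Fix a piece $j$ of $I_l$. By (A5), choose $t$ such that $w^{(l+1)}(\cdot,t)$ is nonzero on $j$. Let $c$ equal $w^{(l+1)}(\cdot,t)$ on $I_l$ and $-\tilde w^{(l+1)}(\cdot,t)$ on $\tilde I_l$. Then $Tc$ is constant, so its periods vanish. By (A2) and Theorem 3.4.1, Corollary 3.3.2 applies. Hence

$$J_f=0\quad\text{for every }f.\tag{5.2.2}$$

*Step 3: passage to free variables.* Let $M$ and $\widetilde M$ be the vectors in (3.4.1) for the two networks. Fix $Q\in R_l$, and let $X_Q$ be the affine space that Lemma 3.1.2(a) attaches to $(M,\widetilde M)$.

By Theorem 3.4.1(3), $X_Q$ projects onto the whole coordinate space of $M$, and also onto that of $\widetilde M$. Through (3.4.1), every neuron of either layer becomes an affine function on $X_Q$. For each network separately, this is an injective linear image of its neuron curve. Thus (A1), (A4) and the condition $\nu'(e)\neq0$ persist.

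Each coefficient of (5.2.2), multiplied by powers of the $z_e'(0)$, is a polynomial identity in $(M,\widetilde M)$. So is each equality $f_e=f_{e'}$. By Lemma 3.1.2(a), all these identities hold on $X_Q$.

*Step 4: matching the pieces.* Let $e$ be an end of $j$, taken with positive sign. Apply Lemma 5.1.1 on $X_Q$ to the identity $J_{f_e}=0$. It gives another signed end $e'$ with $f_{e'}=f_e$ and with the same complex curve.

By (A4) for $\mathcal F$, this end cannot belong to $\mathcal F$. So it belongs to a piece $k$ of $\tilde I_l$, with some sign $\varepsilon$. By (A4) for $\widetilde{\mathcal F}$, the pair $(k,\varepsilon)$ is determined by the curve. It is therefore the same for both ends of $j$.

Lemma 2.2.2 gives an affine bijection $\phi$ with

$$z_j^{(l)}(s)=\varepsilon\,\tilde z_k^{(l)}(\phi(s))\quad\text{on }X_Q.\tag{5.2.3}$$

The equality $f_e=f_{e'}$ and the second part of (A4) show that $\phi$ takes each end of $j$ to an end of $k$. Hence $\phi(s)=s$ or $\phi(s)=1-s$.

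The space $X_Q$ contains $(M,\widetilde M)(Q)$, so (5.2.3) holds at $Q$ for the original functions. There are finitely many triples $(k,\varepsilon,\phi)$, and one of them serves for uncountably many $Q$. By the identity theorem it serves on all of $R_l$.

The map $j\mapsto k$ is injective by (A4). Exchanging the two networks shows that it is bijective. After the operations of Definition 2.1.2 on layer $l$, we therefore have $z^{(l)}=\tilde z^{(l)}$. This completes the descent.

*Step 5: the weights agree.* We now have $z^{(l)}=\tilde z^{(l)}$ for all $0\le l\le L$. For $0\le l<L$ and every $t$, it follows that

$$T\big(w^{(l+1)}(\cdot,t)-\tilde w^{(l+1)}(\cdot,t)\big)=\tilde\beta^{(l+1)}(t)-\beta^{(l+1)}(t),$$

where $T$ is taken over layer $l$ of $\mathcal F$. The right side is constant in $\tau$, so its periods vanish. By Theorem 3.4.1(1) the weights are equal, and then so are the biases. □

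The theorem applies even when the output is a single number. One scalar response to the inputs $\xi_\tau$ then fixes every weight surface, up to equivalence.

### 5.3 Error Backpropagation

Identifiability has a standard consequence for training, which we derive as in [6, 17]. We use the following case of the finite witness theorem [1, Theorem A.2]. Let $\Psi$ be real analytic on $\mathbb R^D\times\mathbb R^d$. Then for almost every $(x_1,\dots,x_{D+1})$, each $\zeta$ with $\Psi(\zeta,x_i)=0$ for all $i$ satisfies $\Psi(\zeta,\cdot)\equiv0$.

**Corollary 5.3.1.** *Take an architecture as in Proposition 2.2.3, with coefficients $\omega\in\mathbb R^K$. For almost every choice of inputs $\xi_1,\dots,\xi_{2K+1}\in U_1$, the following hold.*

1. *Regular networks of the architecture that agree on these inputs are equivalent.*
2. *For almost every $\omega^*$, the zeros of*
$$E(\omega)=\tfrac12\sum_i\big\|\mathcal F_\omega[\xi_i]-\mathcal F_{\omega^*}[\xi_i]\big\|_{L^2}^2$$
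*are exactly the networks of the architecture equivalent to $\mathcal F_{\omega^*}$. Gradient descent with a small constant step, started near $\omega^*$, converges to $\omega^*$ at a linear rate.*

*Proof.* A network depends on its input only through the orthogonal projection onto $U_1$. Apply the finite witness theorem to $\|\mathcal F_\omega[\xi]-\mathcal F_{\omega'}[\xi]\|^2$, and then apply Theorem 5.2.1. This gives statement 1.

Let $\Phi(\omega)=(\mathcal F_\omega[\xi_i])_i$, an analytic map into a finite-dimensional space. Let $Z$ be the algebraic set of Proposition 2.2.3. Off $Z$ the fibres of $\Phi$ are finite, so by the constant rank theorem its maximal rank is $K$. Hence $\Phi$ is an immersion almost everywhere.

The set $\Phi(Z)$ has zero $K$-dimensional Hausdorff measure, and an immersion is locally bi-Lipschitz. So for almost every $\omega^*$ we have $\Phi(\omega^*)\notin\Phi(Z)$. Every zero of $E$ is then regular, and statement 1 applies. At such an immersion point the Hessian $D\Phi^{\mathsf T}D\Phi$ of $E$ is positive definite. A small gradient step is therefore a contraction near $\omega^*$. □

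## 6 Conclusion

We asked whether the output of a functional neural network determines its weights, and whether it has a formula. Both answers come from the periods of the layer integrals. An admissible layer has infinitely many independent periods, which rules out every algebraic differential equation. The same periods isolate the end neurons of the following layer, and the behavior at those ends identifies each piece of the network. For regular networks, the shape of a weight surface is therefore a property of the computed map, up to finitely many symmetries.

### 6.1 Future Work

Our proofs use the tanh activation, one-dimensional pieces and piecewise polynomial weights. They also use the ends of the pieces, so periodic kernels would need a different source of periods. Higher-dimensional index sets, such as images, remain open.

We have not classified the individual networks that mix straight and curved pieces. Section 2.3 shows that some identities between straight layers involve several layers at once. A complete list would unite our theorem with the finite theory of [19].

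Finally, Corollary 5.3.1 is local and gives no bound on conditioning. Such a bound would show when the weight surfaces can be recovered from noisy data.
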